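# Generalized Linear Bandits in Fixed Dimension: Õ(√T) Regret at Almost Every Optimal Index, for Every Monotone Link

Claude

*Autonomous unpublished manuscript*

## 1 Generalized Linear Model

Fix $d\ge2$. The agent is given a compact set $\mathcal A$ of arms in the unit ball of $\mathbb R^d$, which is the same in all rounds. Playing $x_t\in\mathcal A$ pays

$$R_t=\mu(x_t^T\theta_*+b)+\eta_t. \tag{1}$$

Here $\|\theta_*\|\le1$, $|b|\le1$, and $\eta_t$ is conditionally 1-subgaussian. A *link* is any nondecreasing $\mu:\mathbb R\to[0,1]$, so it may have jumps and flat pieces. Write $f(x)$ for the mean reward of $x$. The *optimal index* and the regret are

$$z_*=b+\max_{x\in\mathcal A}x^T\theta_*,\qquad \mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\big(\mu(z_*)-f(x_t)\big). \tag{2}$$

The *gap* of $x$ is $\mu(z_*)-f(x)$. Its *depth* under $\theta$ is $h_\theta(x)=\max_{y\in\mathcal A}(y-x)^T\theta$. We take $T\ge2$ and put $L=\log(eT)$ and $\beta=\frac{d-1}2$. Positive constants $c_d,C_d$ depend only on $d$ and may change from line to line.

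The classical $\sqrt T$ bound [1] deteriorates with the smallest slope $c_\mu$ of the link. Zimmert [2] showed that this dependence cannot simply be removed. For each large $T$ he built a planar problem with regret $\Omega(T^{3/5})$, and he proposed $T^{(d+1)/(d+3)}$ as an upper bound on the sphere. His link has a kink just below $z_*$. We show that no monotone function can be this unfavourable at many points, and we determine how many such points there can be. None of our algorithms knows $\mu$.

- **Almost every index.** One algorithm has regret $O(\sqrt T L^{(d-1)/4+11})$ for every link and arm set, unless $z_*$ lies in a null set that depends only on $\mu$ and $d$. A guarantee that is uniform over arm sets needs the power $(d-1)/4$ of the logarithm.
- **Measure of the exceptions.** Given $1\le\lambda\le\sqrt T$, regret $\tilde O(\lambda\sqrt T)$ is attainable outside a set of indices of measure $O(\lambda^{-4/(d-1)})$. This exponent is sharp.
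- **Dimension of the exceptions.** Given $\frac12<\alpha<\frac{d+1}{d+3}$, regret $\tilde O(T^\alpha)$ is attainable for 1-Lipschitz links outside a set of Hausdorff dimension at most
$$s(\alpha)=1-\frac{4\alpha-2}{(d-1)(1-\alpha)}. \tag{3}$$
This is also sharp. The formula reaches zero exactly at Zimmert's exponent.
- **Random intercept.** Suppose that $b$ is drawn once, uniformly from $[-1,1]$, after $\mathcal A,\mu,\theta_*$ have been chosen. Then $\tilde O(\sqrt T)$ expected regret is attainable with an unknown link if and only if $d\le4$.

More precisely, the minimax rates over all arm sets are as follows, up to powers of $L$ and constants depending on $d$.

| Unknown link | Worst $b$ | Random $b$, $d\le4$ | Random $b$, $d\ge5$ |
|---|---|---|---|
| arbitrary | $T$ | $\sqrt T$ | $T^{(d-2)/d}$ |
| 1-Lipschitz | $T^{(d+1)/(d+3)}$ | $\sqrt T$ | $T^{d/(d+4)}$ |

The first column is included for comparison. Its Lipschitz upper bound also follows by combining polytope approximation [9] with a finite-armed algorithm.

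Earlier ways of avoiding $c_\mu$ restrict the link or the arms. For the logistic link, $c_\mu$ can be moved to a lower-order term [3]. Zheng et al. [4] treat known Lipschitz links with $|\mu(x)-\mu(y)|\ge c|x-y|^p$ and obtain $\tilde O(T^{1-1/(2p)})$ under finite variance. Rajaraman et al. [5] bound the burn-in cost for a known link on the ball with $\|\theta_*\|=1$. Unknown links have been studied for arms sampled from a known density [6] and for convex losses [7]. Smoothed analyses such as [8] perturb the contexts in every round, whereas we perturb one scalar once. Several of these works allow changing arms or give efficient algorithms. We do neither.

## 2 $c_\mu$ independent lower bounds

The noise in this section is standard Gaussian. Theorems 1, 3 and 4 have $b=0$, and they hold even if the agent is told $\mu$ and $z_*$. We use the fact that the unit sphere of $\mathbb R^k$ contains at least $c_kr^{-(k-1)}$ points at mutual distance at least $r$.

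**Theorem 1.** *For $1\le\lambda\le\sqrt T$ there are a link and an interval $I\subset[\frac12,1]$ of length $c_d\lambda^{-4/(d-1)}$ with the following property. If $\mathcal A$ is the unit sphere and $z\in I$, every algorithm has $\mathrm{Reg}(T)\ge\lambda\sqrt T/2$ for some $\theta_*$ with $z_*=z$. The link is 1-Lipschitz if $\lambda\le c_dT^{(d-1)/(2d+6)}$.*

The construction is that of [2], with the norm of $\theta_*$ allowed to vary. We need a version of the $k$-armed lower bound of [10].

**Lemma 2.** *Let $S_1,\dots,S_N$ be disjoint sets of arms, with $N\ge4$. Let $f_0,\dots,f_N$ be mean rewards such that $|f_i-f_0|\le\delta$ on $S_i$ and $|f_i-f_0|\le\delta/\sqrt N$ elsewhere. Let $T_i$ count the plays in $S_i$. If $T\delta^2\le N/8$, then $\frac1N\sum_i\mathbb E_iT_i\le T/2$.*

*Proof.* The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac{\delta^2}2(\mathbb E_0T_i+T/N)$, whose average over $i$ is at most $1/8$. By Pinsker's and Jensen's inequalities, the average of $\mathbb E_iT_i$ is at most $T/N+T/4$. □

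*Proof of Theorem 1.* Put $\delta=\lambda/\sqrt T$ and $w=c_d\lambda^{-2/\beta}\le\frac14$, and let

$$\mu(y)=\delta\min\{1,(y-\tfrac12)_+/w\},\qquad I=[\tfrac12+w,\tfrac12+2w].$$

Take $\theta_*=zu$ with $\|u\|=1$ and $z\in I$. The best reward is $\delta$, and all arms with $\|x-u\|^2\ge8w$ have reward zero. For small $c_d$, there are at least $8\lambda^2$ disjoint caps $\{\|x-u_i\|^2<8w\}$. Lemma 2 with $f_0=0$ gives regret at least $\delta T/2$. The link is 1-Lipschitz when $\delta\le w$, which is the stated range of $\lambda$. □

A single link can force a logarithmic loss at almost every index.

**Theorem 3.** *There is a link such that, for almost every $z\in[\frac12,1]$, the following holds for infinitely many $T$. On some finite arm set, which may depend on $T$, every algorithm has*

$$\mathrm{Reg}(T)\ge c_d\sqrt T\,(\log T/\log\log T)^{(d-1)/4}$$

*for some $\theta_*$ with $z_*=z$.*

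*Proof.* Let $\varepsilon_k=(k!)^{-d-1}$. Define $\mu(y)=\sum_{k\ge2}\varepsilon_k\lfloor k!\,y\rfloor$ on $[0,1]$, and extend it by constants.

Expand $z=\sum_{k\ge2}a_k/k!$ with $0\le a_k<k$. Under Lebesgue measure on $[0,1]$, the digits are independent and uniform. For even $k$, the events $\{a_k\ne0,\ a_{k+1}=0\}$ are independent, and their probabilities have infinite sum. So almost every $z$ belongs to infinitely many of them.

Take such a $k$, large, and let $y=\lfloor k!z\rfloor/k!$. Then $0\le z-y<1/(k+1)!$. On $[y-1/k!,z]$, the terms of $\mu$ before the $k$-th are constant, and the $k$-th jumps by $\varepsilon_k$ at $y$. The later terms increase in total by at most

$$\frac2{k!}\sum_{j>k}(j!)^{-d}\le4\varepsilon_kk^{-d}.$$

As arms, take $N\asymp k^\beta$ unit vectors from a grid in a small cap, such that $2/(k+1)!\le1-u_i^Tu_j\le1/k!$ for $i\ne j$. Under $\theta_*=zu_i$, all arms other than $u_i$ have index in $[y-1/k!,y)$.

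Apply Lemma 2 with $S_i=\{u_i\}$, $f_0=\mu(y-1/k!)$, $\delta=2\varepsilon_k$ and $T=\lfloor N/(32\varepsilon_k^2)\rfloor$. For some $i$, the regret is at least $\varepsilon_kT/2\ge c_d\sqrt{k^\beta T}$. The claim follows from $\log T\le C_dk\log k$. □

In the next result, no part of the problem depends on the horizon.

**Theorem 4.** *Let $\frac12<\alpha\le\frac{d+1}{d+3}$. There are a 1-Lipschitz link, a compact subset $\mathcal A$ of the sphere, and a nonempty set $F\subset[\frac12,1]$ with $\dim_HF\ge s(\alpha)$, such that the following holds. For every algorithm and every $z\in F$, some $\theta_*$ with $z_*=z$ satisfies*

$$\limsup_{T\to\infty}\frac{\log\mathrm{Reg}(T)}{\log T}\ge\alpha.$$

**Corollary 4.1.** *If $a<\frac{d+1}{d+3}$, no algorithm guarantees regret $O(T^a)$ for all 1-Lipschitz links and compact arm sets, even with a constant that depends arbitrarily on $\mu$, $\mathcal A$ and $\theta_*$.*

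*Proof of Theorem 4.* Write $s=s(\alpha)\in[0,1)$. Let $v_0=\frac12$ and $W_k=v_k^sv_{k-1}/4$. Choose $v_k\downarrow0$ so fast that $\log v_{k-1}/\log v_k\to0$ and $W_k\ge C_dv_k$, with $C_d$ large. Then $W_{k+1}\le v_k/4\le W_k/4$.

*The link.* The block of generation zero is $[\frac12,1]$. Inside each block of generation $k-1$, place $m_k=\lfloor4v_k^{-s}\rfloor$ adjacent cells of length $W_k$. Divide each cell, from left to right, into a plateau of length $W_k-2v_k$, a ramp of length $v_k$, and a block of generation $k$ of length $v_k$.

Let $\mu(y)$ be the total length of ramp to the left of $y$. Let $F$ consist of the points lying in a block of every generation. For $z\in F$ there are numbers $g_k\in[v_k,2v_k]$ with

$$\mu(z)-\mu(z-h)=g_k\qquad\text{whenever }2v_k\le h\le W_k/2. \tag{4}$$

Suppose that every interval of generation $k-1$ contains $m_k\ge2$ intervals of generation $k$, separated by gaps of at least $e_k$, where $e_k$ decreases. By [11, Example 4.6], the limit set then has dimension at least

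$$\liminf_k\frac{\log(m_1\cdots m_{k-1})}{-\log(m_ke_k)}.$$

Here we may take $e_k=W_k/2$. Since $m_ke_k\ge v_{k-1}/4$ and $m_{k-1}\ge v_{k-1}^{-s}$, we get $\dim_HF\ge s$.

*The arms.* Let $n_k=\lfloor\sqrt{W_k/(256dv_k)}\rfloor$. For a sequence $\omega$ of digits $\omega_k\in\{0,\dots,n_k\}^{d-1}$, put

$$\xi_\omega=\sum_k4\sqrt{v_k}\,\omega_k,\qquad x_\omega=\Big(\xi_\omega,\sqrt{1-\|\xi_\omega\|^2}\Big).$$

Let $\mathcal A$ be the set of all $x_\omega$. If $\omega$ and $\omega'$ first differ at position $k$, then

$$3\sqrt{v_k}\le\|\xi_\omega-\xi_{\omega'}\|\le\sqrt{W_k}/2.$$

Since $\|\xi_\omega\|\le\frac12$, lifting to the sphere multiplies distances by a factor in $[1,2]$. Under $\theta_*=zx_\omega$, the depth $z\|x_\omega-x_{\omega'}\|^2/2$ of $x_{\omega'}$ therefore lies in $[2v_k,W_k/2]$. By (4), its gap is exactly $g_k$.

*The regret.* Draw the digits independently and uniformly. Put $N_k=(n_k+1)^{d-1}$ and $T_k=\lfloor N_k/(32v_k^2)\rfloor$. Let $Y_k(\omega)$ be the expected fraction of the first $T_k$ plays whose first $k$ digits are not all correct. Then $\mathrm{Reg}(T_k)\ge v_kT_kY_k$.

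Condition on all digits except the $k$-th. Let $S_i$ contain the arms with the correct first $k-1$ digits and with $k$-th digit $i$. Let $f_0$ equal $\mu(z)-g_k$ on $\bigcup_iS_i$. Elsewhere let it equal the true reward, which does not depend on $\omega_k$. Lemma 2 with $\delta=2v_k$ gives $\mathbb EY_k\ge\frac12$.

As $Y_k\le1$, Fatou's lemma provides an $\omega$ with $\limsup_kY_k(\omega)\ge\frac12$. This way of fixing one instance follows [12]. Finally, $N_k=v_k^{-\beta(1-s)+o(1)}$ and $2+\beta(1-s)=1/(1-\alpha)$. Hence $v_kT_k=T_k^{\alpha+o(1)}$. □

Averaging Theorem 1 over the index does not give the right rate for a random intercept. A harder problem arises when a safe arm makes the search for a rare better arm expensive.

**Theorem 5.** *Let $b$ be uniform on $[-1,1]$, and let $\mu,\theta_*,b$ be unknown. For every $T$ there is a finite arm set on which every algorithm has*

$$\sup_{\mu,\theta_*}\mathbb E_b\mathrm{Reg}(T)\ge c_dT^{\max\{\frac12,\frac{d-2}d\}}.$$

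*For 1-Lipschitz links, the same holds with exponent $\max\{\frac12,\frac d{d+4}\}$.*

*Proof.* For the bound $\sqrt T$, take arms $\pm e_1$, parameters $\pm e_1/\sqrt T$, and $\mu(y)=(y+2)/4$ on $[-2,2]$. For each $b$, this is the standard hard pair of two-armed problems. So we may assume that $d\ge5$ and $T$ is large.

Let $w\le\frac18$ and $\delta\le\frac14$. Choose $N\ge c_dw^{-(d-2)/2}$ unit vectors $u_j\in\mathbb R^{d-1}$ with $\|u_i-u_j\|^2\ge32w$. The arms are the vertices of a pyramid, $x_0=0$ and $x_j=\frac12(u_j,-1)$.

First take $\theta_*=e_d$ and $\mu(y)=\min\{\delta,y_+\}$. If $b\in[\frac14,\frac12]$, the mean reward $f_0$ equals $\delta$ at $x_0$ and zero elsewhere.

Next take $\theta_*=\frac12(u_i,1-8w)$. Then $x_i^T\theta_*=2w$, and $x_j^T\theta_*\le-2w$ for $j\notin\{0,i\}$. Let $\mu$ interpolate linearly the values $0,\delta,\delta,2\delta$ at $-w,0,w,2w$, and extend it by constants. If $b\in[0,w]$, the mean reward $f_i$ agrees with $f_0$, except that $f_i(x_i)=2\delta$.

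Let $r_i$ be the regret under $f_i$. The supremum in the theorem is at least $\max\{r_0/8,\,wr_i/2\}$ for every $i\ge1$. Some $x_i$ with $i\ge1$ is played at most $r_0/(\delta N)$ times in expectation under $f_0$. For this arm, $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le2\delta r_0/N$.

Apply the Bretagnolle–Huber inequality $\mathbb P_0(G)+\mathbb P_i(G^c)\ge\frac12e^{-\mathrm{KL}}$ to the event $G$ that $x_i$ is played at least $T/2$ times. It shows that either $r_0\ge N/(2\delta)$ or $r_0+r_i\ge\delta T/(4e)$. The supremum is therefore at least a constant times

$$\min\{N/\delta,\ w\delta T\}.$$

For arbitrary links, choose $\delta=\frac14$ and $w=T^{-2/d}$. For 1-Lipschitz links, choose $\delta=w=T^{-2/(d+4)}$. □

## 3 $\mu$ independent upper bound for Compare then Eliminate

### 3.1 Problem assumptions

We work in model (1), with the following information.

- The agent knows $\mathcal A$ and $T$. Doubling will remove the need to know $T$.
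- The agent does not know $\mu$, $\theta_*$, $b$ or $z_*$.
- The algorithm has one tuning parameter, a budget $B\in[1,T]$.

Put $K=\lceil\log_2T\rceil$, $\delta_k=2^{-k}$ and $\gamma=\frac12\max\{d-2,1\}\le\beta$. The link enters the analysis through the functions

$$w_k(z)=\sup\{h\in[0,2]:\mu(z)-\mu(z-h)\le\delta_k\},\qquad M_k(z)=\frac{w_{k-4}(z)}{w_k(z)}\ge1. \tag{5}$$

We set $M_k=\infty$ if $w_k=0$, and we omit the argument when it is $z_*$. Note that $w_k=2$ for $k\le0$. A large $M_k$ means that a short rise just below $z$ is preceded by a long, nearly flat stretch. For a 1-Lipschitz link, $w_k\ge\delta_k$ and $M_k\le2/\delta_k$ for all $k\ge1$.

**Compare then Eliminate.** The agent keeps a *leader* $x_0$, which is initially any arm. It runs epochs $\tau=1,2,4,\dots$. In epoch $\tau$ it sets

$$U_k=\min\big\{(B\delta_k)^{1/\gamma},\ (\tau\delta_k^2)^{1/\beta}\big\}\le T^2. \tag{6}$$

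For each $m=1,\dots,K$ with $U_m\ge1$, in increasing order, it performs four *searches* at level $m$. It then plays the leader $\tau$ times. A search consists of comparisons.

**Comparing $x$ with the leader at level $m$.** Let $D=f(x_0)-f(x)$. In step $k=1,2,\dots$, play each of the two arms $\lceil8L4^k\rceil$ times. Let $\hat D_k$ be the empirical estimate of $D$ from these plays.

1. If $\hat D_k>2\delta_k$, stop. Report *worse*, with label $\min\{k,m\}$.
2. If $k=m$ and $\hat D_m<-2\delta_m$, stop. Report *better*.
3. Otherwise continue with probability 1 if $k<m$, with probability $\frac14$ if $m\le k<K$, and with probability 0 if $k=K$. On stopping, report only the label $m$.

**Searching at level $m$.** Let $\zeta=T^{-2K}$, and fix a $\zeta/8$-net of the unit ball with at most $(24/\zeta)^d$ points. A *hypothesis* is a tuple $H=(\phi,a_1,\dots,a_m)$. Here $\phi$ belongs to the net, each $a_k$ is a power of two in $[\zeta/4,1]$, and $h_\phi(x_0)\le5U_ka_k$ for all $k\le m$. There are at most $\exp(C_dL^2)$ hypotheses.

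Let $x_H$ be an arm maximizing $x^T\phi$. We say that $H$

- *rejects label $k$ at $x$* if $h_\phi(x)\notin[a_k,5U_ka_k]$;
- *favours $x$* if $h_\phi(x)\le h_\phi(x_0)/2$.

The search maintains a set $V$, which initially contains all hypotheses. Let $p_k(x)$ be the fraction of $V$ that rejects $k$ at $x$. Let $q_k(x)\ge p_k(x)$ be the fraction that rejects $k$ at $x$ or favours $x$.

While $V$ is nonempty, choose an arm $x$ such that

$$p_k(x)\ge\frac1{\Lambda U_k^\beta},\qquad\sqrt{p_k(x)q_k(x)}\ge\frac1{\Lambda U_k^\gamma}\qquad\text{for all }k\le m. \tag{7}$$

Here $\Lambda=C_dL^4$, and Lemma 8 shows that such an arm exists. Compare $x$ with the leader. If the report is *better*, make $x$ the leader and end the search. Otherwise delete the hypotheses that reject the reported label at $x$. If the report is *worse*, also delete those that favour $x$.

Querying so that every answer removes many hypotheses is the halving idea, used for bandits in [13]. Running expensive tests with small probability is Levin's work investment strategy [14]. Here it detects arms that are slightly worse than the leader, often enough to pay for playing them.

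### 3.2 Results

**Theorem 6.** *For every link, arm set, $\theta_*$ and $b$ in model (1), Compare then Eliminate satisfies*

$$\mathrm{Reg}(T)\le C_dL^{10}\Big(B+\max_{1\le k\le K}\Gamma_k\Big),\qquad
\Gamma_k=\begin{cases}\min\{T\delta_k,\ M_k^\beta/\delta_k\}&\text{if }M_k^\gamma\le B\delta_k,\\ T\delta_k&\text{otherwise.}\end{cases} \tag{8}$$

**Corollary 6.1.** *Let $1\le\lambda\le\sqrt T$ and $B=\lambda\sqrt T$. For every link there is a set $E=E(\mu,d,T,\lambda)$ of measure at most $C_d\lambda^{-4/(d-1)}$ such that $\mathrm{Reg}(T)\le C_dL^{10}\lambda\sqrt T$ whenever $z_*\notin E$. If $\mu$ is 1-Lipschitz and $\lambda\ge2T^{(d-1)/(2d+6)}$, then $E$ is empty.*

**Corollary 6.2.** *There is an algorithm, given only $\mathcal A$, with the following property. For every link there is a null set, depending only on $\mu$ and $d$, such that for $z_*$ outside it and all $T$,*

$$\mathrm{Reg}(T)\le C_d\sqrt T\,L^{(d-1)/4+11}+C(\mu,z_*,d).$$

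*In particular, for fixed $\mu$, $\mathcal A$ and $b$, this holds for almost every $\theta_*$ at which the origin is not an optimal arm.*

**Corollary 6.3.** *For $\frac12<\alpha\le\frac{d+1}{d+3}$ there is an algorithm, given only $\mathcal A$ and $\alpha$, with the following property. For every 1-Lipschitz link there is a set of Hausdorff dimension at most $s(\alpha)$, independent of $\mathcal A$, such that $\mathrm{Reg}(T)=O(T^\alpha L^{10})$ for $z_*$ outside it.*

**Corollary 6.4.** *Let $b$ be uniform on $[-1,1]$. For a choice of $B$ depending only on $d$ and $T$, and for all $\mathcal A,\mu,\theta_*$,*

$$\mathbb E_b\mathrm{Reg}(T)\le C_dL^{12}\,T^{\max\{\frac12,\frac{d-2}d\}}.$$

*Another such choice gives the exponent $\max\{\frac12,\frac d{d+4}\}$ for all 1-Lipschitz links.*

Theorems 1, 3, 4 and 5 are the respective converses. For Corollary 6.3 with $\alpha<\frac{d+1}{d+3}$, apply Theorem 4 with exponents decreasing to $\alpha$.

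Theorem 6 rests on four lemmas. The first counts arms that are each optimal in some direction and have comparable depths in the other directions. For $\ell=M$ it gives the classical exponent $(d-1)/2$, and the device of adding a normal vector to a point is taken from [9]. The gain for small $\ell$ produces the critical dimension four.

**Lemma 7.** *Let $1\le\ell\le M$. Suppose that $x_0,\dots,x_n,y_1,\dots,y_n\in\mathbb R^d$ satisfy*

$$1\le y_i^T(x_i-x_j)\le M,\qquad0\le y_i^T(x_i-x_0)\le\ell$$

*for all distinct $i,j\ge1$. Then $n\le C_d\log^2(2M)\,M^{(d-2)/2}\sqrt\ell$.*

*Proof.* Assume $n\ge2$, and translate so that $x_0=0$. Then $|y_i^Tx_j|\le M$ for all $i,j$.

Among the $x_j$, choose a basis of their span that has maximal volume. By Cramer's rule, every $x_j$ has coordinates in $[-1,1]$ in this basis. Replace $x_j$ by its coordinates and $y_i$ by its inner products with the basis vectors, padding with zeros to dimension $d$. This preserves every $y_i^Tx_j$ and gives

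$$\|x_i\|\le\sqrt d,\qquad\|y_i\|\le\sqrt dM.$$

The inequalities $y_i^T(x_i-x_j)\ge1$ now imply $\|y_i\|\ge1/(2\sqrt d)$. They also imply $\|x_i\|\ge1/(2\sqrt dM)$ for all but at most one index, which we discard.

Group the indices by $\ell_i=y_i^Tx_i$. Group $\sigma=1$ contains those with $\ell_i\le1$. For $\sigma=2,4,\dots$ with $\sigma<2\ell$, group $\sigma$ contains those with $\ell_i\in(\sigma/2,\sigma]$. In the latter groups, enlarge $y_i$ by a factor of at most 2 so that $\ell_i=\sigma$. The inequalities $y_i^Tx_j\le\ell_i-1$ remain true.

Split each group into at most $C_d\log^2(2M)$ classes according to the dyadic sizes of $\|x_i\|$ and $\|y_i\|$. Consider a class with at least two members. Multiply its $x_i$ by a common factor and divide its $y_i$ by the same factor, so that all norms lie in $[r,2r]$. Then $\frac13\le r\le\sqrt{2dM}$. Define

$$P_i=\{ux_i+vy_i:\ u,v\in[1,\tfrac32],\ |u-v|\le\sigma^{-1/2}\}.$$

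For $i\ne j$ and admissible pairs $(u,v)$ and $(u',v')$,

$$(vy_i-v'y_j)^T(ux_i-u'x_j)\ge vu'+v'u+(u-u')(v\ell_i-v'\ell_j).$$

The first two terms sum to at least 2. If $\sigma=1$, the last is at least $-\frac34$. Otherwise it equals

$$\sigma(u-u')(v-v')\ge-\tfrac\sigma4\big((u-v)-(u'-v')\big)^2\ge-1.$$

So the inner product is at least 1. Since $\|p+q\|^2\ge4p^Tq$, the sets $P_i$ are at mutual distance at least 2. Their open unit neighbourhoods are disjoint and lie in the ball of radius $9r$.

Suppose that $r^2\le2\sigma$. As $y_i^Tx_i\ge0$, the set $P_i$ contains a segment of length at least $r/2$. Its neighbourhood has volume at least $c_dr$, hence at least $c_dr^2/\sqrt\sigma$.

Suppose instead that $r^2>2\sigma$. The angle between $x_i$ and $y_i$ then has cosine in $[0,\frac12]$, so $P_i$ is a planar set of area at least $r^2/(8\sqrt\sigma)$. Its neighbourhood again has volume at least $c_dr^2/\sqrt\sigma$.

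Comparing volumes, the class has at most $C_dr^{d-2}\sqrt\sigma\le C_dM^{(d-2)/2}\sqrt\sigma$ members. Sum over the classes and over $\sigma$. □

We next turn this count into a choice of arm. Bounding families of mutually uninformative optimizers is also the approach of [7] to Thompson sampling. Turán's theorem makes the loss linear in the size of such a family.

**Lemma 8.** *If the constant in $\Lambda$ is large enough, then for every nonempty $V$ some arm $x_H$ with $H\in V$ satisfies (7).*

*Proof.* Suppose not. To each $H\in V$ assign a label $k$ for which $x_H$ violates (7). Also assign the least power of two $\ell\ge1$ with $h_\phi(x_0)\le\ell a_k$. Then $\ell\le10U_k$. There are $O(L^2)$ possible pairs $(k,\ell)$, so one pair is shared by a set $W\subset V$ with $|W|\ge c_d|V|/L^2$.

Consider a directed graph on $V$ with a loop at every vertex. Call a set independent if no edge joins two distinct members. We claim that if all independent subsets of $W$ have size at most $N$, then more than half of $W$ has out-degree at least $J=|W|/(4N)$.

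Otherwise, at least $|W|/2$ vertices of $W$ have out-degree below $J$. They induce a simple undirected graph of average degree below $2(J-1)$. By Turán's theorem, a graph with $n$ vertices and average degree $a$ has an independent set of size at least $n/(a+1)$. Here this exceeds $|W|/(4J)=N$, which proves the claim.

In a first graph, let $H'\to H$ if $H$ rejects $k$ at $x_{H'}$. Every vertex has a loop, because $h_\phi(x_H)=0$. An independent subset of $W$ satisfies the assumptions of Lemma 7 with points $x_H$, vectors $\phi/a_k$, and bounds $10U_k$ and $\ell$. Its size is at most

$$N_1=C_dL^2U_k^{(d-2)/2}\sqrt\ell.$$

In a second graph, also let $H'\to H$ if $H$ favours $x_{H'}$. Distinct members of an independent subset of $W$ now satisfy

$$h_\phi(x_{H'})\ge\max\{a_k,\ h_\phi(x_0)/2\}\ge\ell a_k/4.$$

Apply Lemma 7 with vectors $4\phi/(\ell a_k)$ and bounds $40U_k/\ell$ and $4$. The size is at most

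$$N_2=C_dL^2(U_k/\ell)^{(d-2)/2}.$$

The out-degrees of $H$ in the two graphs are $|V|p_k(x_H)$ and $|V|q_k(x_H)$. By the claim, some $H\in W$ has both

$$p_k(x_H)\ge\frac{c_d}{L^2N_1},\qquad q_k(x_H)\ge\frac{c_d}{L^2N_2}.$$

Since $1\le\ell\le10U_k$, we have $N_1\le C_dL^2U_k^\beta$ and

$$N_1N_2\le C_dL^4U_k^{d-2}\ell^{(3-d)/2}\le C_dL^4U_k^{2\gamma}.$$

So $x_H$ satisfies (7) for its assigned label, a contradiction. □

We now dispose of the noise. Each estimate satisfies $|\hat D_k-D|\le\delta_k$ with conditional probability at least $1-2e^{-2L}\ge1-T^{-2}$. Consider the *ideal process*, in which each $\hat D_k$ is replaced by its nearest point in $[D-\delta_k,D+\delta_k]$. It agrees with the real process up to time $T$ with probability at least $1-1/T$. Their regrets therefore differ by at most 1.

From here on we analyze the ideal process and let it finish its last epoch. The following facts hold surely.

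- If step $k$ is reached, then $D\le6\delta_k$.
- A report *worse* at step $k$ implies $D>\delta_k$. This report is made if step $k$ is reached and $D>3\delta_k$.
- A report *better* implies $D<-\delta_m$, so the leader only improves.
- A reported label $m$ implies $D\ge-3\delta_m$.

The *deficit* of a comparison is $D$ times the number of plays of $x$ if $D>3\delta_K$, and zero otherwise. The next lemma holds whether or not any hypothesis is correct.

**Lemma 9.** *A search in epoch $\tau$ has expected length at most $C_dL^8\tau$ and expected total deficit at most $C_dL^8B$.*

*Proof.* Let $\pi$ be the fraction of $V$ deleted by a comparison, with $\pi=1$ after *better*. Every comparison but the last leaves $V$ nonempty. Hence the sum of $\pi$ over the search is at most $1+\log|V_{\rm initial}|\le C_dL^2$. It suffices to prove, conditionally on the past, that each comparison satisfies

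$$\mathbb E[\text{length}]\le C_dL^2\Lambda\tau\,\mathbb E\pi,\qquad\mathbb E[\text{deficit}]\le C_dL^2\Lambda B\,\mathbb E\pi. \tag{9}$$

By (6) and (7),

$$p_k\ge\frac1{\Lambda\tau\delta_k^2},\qquad q_k\ge\sqrt{p_kq_k}\ge\frac1{\Lambda B\delta_k}. \tag{10}$$

Condition also on the estimates made in steps up to $m$. Suppose first that one of these steps, say $k$, reports *worse* or *better*. Then the length is $O(L/\delta_k^2)$, the deficit is $O(L/\delta_k)$, and $\pi\ge q_k$. So (9) follows from (10).

In the remaining case, the label is $m$, $\pi\ge p_m$ and $D\le3\delta_m$. A step $j>m$ is reached with probability at most $4^{m-j}$. The expected length is therefore $O(L^2/\delta_m^2)$, which gives the first half of (9).

For the second half we may assume $D>3\delta_K$. Choose $j\in\{m+1,\dots,K\}$ with $3\delta_j<D\le6\delta_j$. The expected deficit is $O(L^2\delta_j/\delta_m^2)$. With probability at least $4^{m-j}=\delta_j^2/\delta_m^2$, the report is *worse*, and then $\pi=q_m$. Thus

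$$\mathbb E\pi\ge\max\Big\{p_m,\ q_m\frac{\delta_j^2}{\delta_m^2}\Big\}\ge\sqrt{p_mq_m}\,\frac{\delta_j}{\delta_m}\ge\frac{\delta_j}{\Lambda B\delta_m^2}.$$

This proves (9). □

**Lemma 10.** *Let $0\le m\le K$. If $M_k\le U_k$ for all $1\le k\le m$ in some epoch, then the leader has gap at most $4\delta_m$ at the end of that epoch.*

*Proof.* We show by induction that the bound holds after level $m$. It is trivial for $m=0$. For $m\ge1$ we have $U_m\ge M_m\ge1$, so the level is run, and it starts with a gap of at most $8\delta_m$. Each report *better* reduces the gap by more than $\delta_m$. As there are four searches, it suffices to show that a search ends with *better* whenever the leader's gap lies in $(4\delta_m,8\delta_m]$.

In that situation, an arm $x$ that receives label $k$ has gap in $(\delta_k,14\delta_k]$. Writing $h=h_{\theta_*}$, definition (5) gives

$$w_k\le h(x)\le w_{k-4}.$$

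Likewise, $w_m\le h(x_0)\le w_{k-4}$ for all $k\le m$. From $w_{k-1}\le w_{k-4}\le T^2w_k$ and $w_0=2$, we get $w_m\ge\zeta$.

Let $\phi$ be a net point nearest to $\theta_*$, so that $|h_\phi-h|\le w_m/4$. Let $a_k$ be the power of two in $(w_k/4,w_k/2]$. Then

$$a_k\le\tfrac34w_k,\qquad\tfrac54w_{k-4}\le5U_ka_k.$$

Hence $(\phi,a_1,\dots,a_m)$ is a hypothesis, and it never rejects a reported label.

If $x$ is reported *worse*, monotonicity of $\mu$ gives $h(x)>h(x_0)$. Therefore

$$h_\phi(x)>\tfrac34h(x_0)>\tfrac58h(x_0)\ge\tfrac12h_\phi(x_0),$$

so this hypothesis does not favour $x$. It is never deleted. Every comparison that does not report *better* deletes some hypothesis, so the search must end with *better*. □

*Proof of Theorem 6.* Epoch $\tau$ lasts at least $\tau$ rounds, so only epochs with $\tau\le T$ begin within the horizon. There are $O(L)$ of them, each with $O(L)$ searches.

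The gap of a played arm $x$ is the leader's gap plus $f(x_0)-f(x)$. By Lemma 9, the second terms contribute at most $C_dL^{10}B+3\delta_KT$ in expectation, and $\delta_KT\le1$.

It remains to bound the leader's gaps. Epoch $\tau$ has expected length at most $C_dL^9\tau$, which suffices for the first epoch. Consider epoch $2\tau\le T$. Let $m$ be the largest integer to which Lemma 10 applies in epoch $\tau$. The leader's gaps during epoch $2\tau$ contribute at most $C_dL^9\tau\delta_m$.

If $m=K$, then $\tau\delta_m\le1$. Otherwise $k=m+1$ has $M_k>U_k$ in epoch $\tau$. We always have $\tau\delta_k\le T\delta_k$. If $M_k^\gamma\le B\delta_k$, then (6) forces $M_k^\beta>\tau\delta_k^2$. In either case of (8), $\tau\delta_m=2\tau\delta_k\le2\Gamma_k$. Summing over the epochs proves the theorem. □

### 3.3 The exceptional set

Monotonicity alone makes large values of $M_k$ rare.

**Lemma 11.** *For every link, $k\ge1$ and $M\ge1$, the set $\{z\in[-2,2]:M_k(z)>M\}$ is covered by finitely many intervals of total length at most $192/M$. If $\mu$ is 1-Lipschitz, each interval can be taken to have length at least $\delta_k$.*

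*Proof.* For $M<2$, use $[-2,2]$ itself. Otherwise define, for integers $j\le\mu(2)/\delta_k$,

$$y_j=\inf\{y\in[-4,2]:\mu(y)\ge j\delta_k\},\qquad l_j=y_j-y_{j-16}.$$

Telescoping gives $\sum_{j\ge0}l_j\le16\cdot6=96$. For $j=\lfloor\mu(z)/\delta_k\rfloor$, monotonicity gives

$$w_k(z)\ge\min\{2,\ z-y_j\},\qquad w_{k-4}(z)\le z-y_{j-16}.$$

If $M_k(z)>M$, then $w_k(z)<2$, and so

$$0\le z-y_j\le w_k(z)\le\frac{z-y_j+l_j}M.$$

It follows that $z-y_j\le w_k(z)\le l_j/(M-1)$. The intervals $[y_j,\ y_j+l_j/(M-1)]$ thus cover the set, and their total length is at most $192/M$.

For a 1-Lipschitz link, $w_k(z)\ge\delta_k$. Every interval that is used therefore has length at least $\delta_k$. □

*Proof of Corollary 6.1.* Put $\epsilon=\lambda/\sqrt T$ and

$$E=\bigcup_{k\ge1:\ \delta_k>\epsilon}\big\{z\in[-2,2]:M_k(z)^\beta>B\delta_k\big\}. \tag{11}$$

Let $z_*\notin E$. If $\delta_k\le\epsilon$, then $\Gamma_k\le T\epsilon=B$. If $\delta_k>\epsilon$, then $M_k^\gamma\le M_k^\beta\le B\delta_k$, and again $\Gamma_k\le B$. Theorem 6 gives the regret bound.

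By Lemma 11, $E$ is covered by intervals of total length at most

$$192\sum_{k:\ \delta_k>\epsilon}(B\delta_k)^{-1/\beta}\le C_d(B\epsilon)^{-1/\beta}=C_d\lambda^{-4/(d-1)}. \tag{12}$$

For a 1-Lipschitz link, $M_k\le2/\delta_k$. So $E$ is empty once $B\epsilon^{1+\beta}\ge2^\beta$, which holds in the stated range. □

*Proof of Corollary 6.2.* Restart the algorithm with horizons $T_j=2^j$ and $\lambda_j=\min\{\sqrt{T_j},\ j^{(d-1)/4+1}\}$. The sets $E_j$ from (11) have measure $O(j^{-1-4/(d-1)})$. By the Borel–Cantelli lemma, almost every $z$ belongs to only finitely many of them. Bound the regret of those runs by their lengths, and apply Corollary 6.1 to the others.

For the last claim, let $\psi(\theta)=\max_{x\in\mathcal A}x^T\theta$. This function is positively homogeneous. By polar coordinates, the set of $\theta$ with $\psi(\theta)\ne0$ and $b+\psi(\theta)$ in a given null set is itself null.

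At almost every point of $\{\psi=0\}$, the Lipschitz function $\psi$ is differentiable with gradient zero. The gradient of $\psi$ is the optimal arm, so at those points the origin is optimal. □

*Proof of Corollary 6.3.* Restart with $T_j=2^j$ and $\lambda_j=T_j^{\alpha-1/2}$, so that $\epsilon_j=T_j^{\alpha-1}$. By Lemma 11 and (12), $E_j$ is covered by intervals $I$ of length at least $\epsilon_j$ and total length at most $C_d\epsilon_j^{1-s(\alpha)}$. For $s(\alpha)<s\le1$,

$$\sum_I|I|^s\le\epsilon_j^{s-1}\sum_I|I|\le C_d\,\epsilon_j^{s-s(\alpha)}.$$

The right side is summable in $j$. Hence $\limsup_jE_j$ has $s$-dimensional Hausdorff measure zero. Outside this set, Corollary 6.1 applies to all but finitely many runs. □

### 3.4 Random intercept

*Proof of Corollary 6.4.* If $d<4$, embed the problem in $\mathbb R^4$. We may therefore assume $d\ge4$, so that $\gamma=(d-2)/2$ and $\beta=\gamma+\frac12$. Choose

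$$\begin{aligned}Q&=T^{2/d},&B&=T/Q&&\text{for arbitrary links,}\\ Q&=T^{2/(d+4)},&B&=T/Q^2&&\text{for 1-Lipschitz links.}\end{aligned}$$

In both cases, $B$ is the claimed rate and $B^2=TQ^{(d-4)/2}$. We show that

$$\Gamma_k\le2B\min\{M_k,Q\}. \tag{13}$$

Suppose first that $M_k\le Q$. If $M_k^\gamma\le B\delta_k$, then $\Gamma_k\le M_k^\beta/\delta_k\le B\sqrt{M_k}$. Otherwise

$$\Gamma_k=T\delta_k<\frac{TM_k^{(d-2)/2}}B\le\frac{TQ^{(d-4)/2}}BM_k=BM_k.$$

Now suppose that $M_k>Q$. For arbitrary links, $\Gamma_k\le T=BQ$. For 1-Lipschitz links, $\delta_k\le2/M_k<2/Q$, so $\Gamma_k\le2T/Q=2BQ$. This proves (13).

The index $z_*$ has density at most $\frac12$ on $[-2,2]$. Lemma 11 therefore gives

$$\mathbb E_b\min\{M_k,Q\}\le1+\int_1^Q\frac{96}M\,dM=1+96\log Q.$$

Bound the maximum in (8) by the sum over its $K$ terms, and take expectations. The result is $\mathbb E_b\mathrm{Reg}(T)\le C_dL^{12}B$. □

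## References

[1] S. Filippi, O. Cappé, A. Garivier, C. Szepesvári. Parametric bandits: the generalized linear case. NeurIPS 2010.

[2] J. Zimmert. Generalized linear bandits. Note, July 2016.

[3] L. Faury, M. Abeille, C. Calauzènes, O. Fercoq. Improved optimistic algorithms for logistic bandits. arXiv:2002.07530.

[4] T. Zheng, T. Wu, Z.-H. Zhou, K. Liu. Derivative-relaxed generalized linear bandits. arXiv:2612.30368.

[5] N. Rajaraman, Y. Han, J. Jiao, K. Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025.

[6] Y. Kang et al. Single index bandits: generalized linear contextual bandits with unknown reward functions. arXiv:2506.12751.

[7] A. Bakhtiari, T. Lattimore, C. Szepesvári. Thompson sampling for bandit convex optimisation. COLT 2025.

[8] S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. arXiv:1801.03423.

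[9] E. Bronshtein, L. Ivanov. The approximation of convex sets by polyhedra. Siberian Math. J. 16, 1975. See also M. Naszódi, F. Nazarov, D. Ryabogin, arXiv:1705.01867, Section 6.

[10] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput. 32, 2002.

[11] K. Falconer. *Fractal Geometry*, 2nd edition. Wiley, 2003.

[12] A. Antos, G. Lugosi. Strong minimax lower bounds for learning. Machine Learning 30, 1998.

[13] K. Amin, M. Kearns, U. Syed. Bandits, query learning, and the haystack dimension. COLT 2011.

[14] O. Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.
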